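# Inference of Timed Automata in Time Polynomial in the Zone Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inference of timed systems, a learner must reconstruct an automaton with clocks from membership and equivalence queries. The known guarantees for deterministic event-recording automata depend on the region graph, whereas verification tools explore the zone graph, which can be exponentially smaller. We determine when inference can be done at the cost of the zone graph. Fix the clocks that each symbol resets and the clocks that it may test. This gives every word a graph of possible timing constraints, and the number of certain cuts in these graphs grows either polynomially or exponentially. In the first case, we infer every deterministic automaton in time polynomial in its size, its zone graph, the logarithm of its largest constant, and the size of the counterexamples. In the second case no such algorithm exists, provided that there are pseudorandom functions in $\mathrm{NC}^1$. The first case contains all event-recording automata with two clocks, and automata with any fixed number of nested clocks. Event-recording automata with three clocks belong to the second.

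## 1 Introduction

Verification and test generation need models, and for many components a model can only be obtained by experiment. Angluin's algorithm [Ang87] builds a finite-state model from polynomially many queries. For a timed system, one must first decide what the effort should be polynomial in. The region graph [AD94] reduces the problem to the untimed one, but it grows with the magnitude of the timing constants. Verification tools therefore use the *zone graph*, whose nodes are locations paired with the postconditions of paths [Dil89, DT98]. It is natural to ask the same of an inference algorithm.

Grinchtein and Jonsson [GJ] set out to infer event-recording automata [AFH99] without building the region graph. Their algorithm introduces guards only when observations call for them, but its query bound is exponential. They ask for a class of automata with two clocks for which polynomially many queries suffice.

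In this paper, we give an algorithm whose cost is governed by the zone graph, and we characterize when such an algorithm exists. We treat all deterministic timed automata in which the input symbol determines the resets and the delay between consecutive events can be tested. For event-recording automata the boundary lies between two and three clocks.

The main obstacle is that the learner cannot set the clocks. A counterexample shows how to reach a location with one clock valuation. To reach it with another, the learner must retime a word without violating guards that it does not know. We show that shifting the events on one side of a suitable cut of a word of length $n$ moves its valuation a $1/n$ fraction of the way to a boundary of its zone. By trying all such cuts, the learner covers each zone from polynomially many words. It never finds out which of its attempts respected the guards, and a counting argument shows that it does not need to.

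**Related Work** The closest result is due to Grinchtein, Jonsson and Leucker [GJL04, GJL10]. Their query bound is polynomial in the zone graph and in the largest constant $K$, for any number of clocks. It applies to automata with at most one edge per location and symbol, in which timing cannot choose between successors. We allow arbitrary branching on guards and replace $K$ by $\log K$.

For general event-recording automata, the bounds of [GJL05, GJL10] depend on the region graph. Majumdar, Mukherjee and Raskin [MMR24] minimize the number of locations, but work over an alphabet of region constraints. As they explain, the polynomial algorithm of [LAD+11] needs a teacher who answers queries about the syntax of guards. The algorithms of [ACZ+20, Wag23, TZA24, DGS26] also infer resets, which we do not, and their bounds again depend on regions. Verwer, de Weerdt and Witteveen [VdWW11] show that two-clock deterministic timed automata cannot be identified from data polynomial in the size of the automaton. Borrowed techniques are credited where they are used.

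**Structure of Paper** Sections 2 and 3 give the definitions and the main theorem. Sections 4 and 5 show how to retime words, and Section 6 constructs hypotheses. The algorithm and its analysis are in Section 7, and the converse is in Section 8. Section 9 gives examples, and Section 10 concludes.

## 2 Preliminaries

**Definition 2.1** A *signature* consists of a finite alphabet $\Sigma$, a set $C$ of $k$ clocks, and sets $res(a), test(a)\subseteq C$ for each $a\in\Sigma$, such that $res(a)\cap test(b)\neq\emptyset$ for all $a,b\in\Sigma$.

An *automaton* $\mathcal A$ over the signature has finitely many locations, one start location, a set of accepting locations, and edges $(l,l',a,g)$. The guard $g$ is a conjunction of constraints $x\sim c$ with $x\in test(a)$, ${\sim}\in\{<,\le,\ge,>\}$ and $c\in\{0,\dots,K\}$. For each $l$ and $a$, the guards are exhaustive and mutually exclusive. Clocks start at $0$, and an edge with symbol $a$ resets $res(a)$ after its guard is evaluated. □

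Deterministic event-recording automata (DERAs) are the case $C=\{x_a: a\in\Sigma\}$, $res(a)=\{x_a\}$, $test(a)=C$. We write $|\mathcal A|$ for the number of edges and assume $K\ge2$. The signature is fixed, so constants and degrees of polynomials may depend on it.

A *timed word* is a sequence $w=(d_1,a_1)\dots(d_n,a_n)$ with delays $d_i\in\mathbb R^{\ge0}$. The empty word is $\lambda$. The *timing* of $w$ is the vector $t$ with $t_i=d_1+\dots+d_i$ for $0\le i\le n$. We identify timings that differ by a constant.

Let $r_i(x)$ be the last position $j\le i$ with $x\in res(a_j)$, or $0$ if there is none. We add a dummy clock $\mathbf 0$ with $r_i(\mathbf 0)=i$. The *valuation* $val(w)$ maps $x$ to $t_n-t_{r_n(x)}$, with values above $K$ replaced by $\infty$. The same replacement is made in $v+d$, the valuation after a delay $d$, in which $\mathbf 0$ keeps the value $0$. Two words that reach the same location with the same valuation are accepted with the same suffixes.

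For real $z$, put $\langle z\rangle=\lfloor z\rfloor+\lceil z\rceil$, with the usual ceiling. For an integer $c$, the constraints $z\le c$ and $z<c$ are equivalent to $\langle z\rangle\le 2c$ and $\langle z\rangle\le 2c-1$. Moreover $\langle z+c\rangle=\langle z\rangle+2c$ and $|\langle z\rangle-2z|<1$. A *difference system* is a conjunction of constraints $\langle z_i-z_j\rangle\le c_{ij}$ with integers $c_{ij}$. A projection of a difference system is again a difference system, by elimination of variables.

The *profile* $\rho(v)$ of a valuation is the matrix, indexed by $C\cup\{\mathbf 0\}$, with
$$\rho(v)_{xy}=\begin{cases}\langle v(x)-v(y)\rangle&\text{if both values are finite,}\\ 2K+1&\text{otherwise.}\end{cases}$$
Profiles are a notation for regions.

**Definition 2.2** The *symbolic state* of $w$ is the pair $(l,Z)$, where $l$ is the location reached by $w$, and $Z$ is the set of profiles $\rho(val(w'))$ of all words $w'$ that follow the same path of $\mathcal A$ as $w$. Let $N(m)$ be the number of symbolic states of words of length at most $m$, and let $N=\sup_m N(m)$. □

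Consider the usual zone graph, in which postconditions are identified up to region equivalence or by normalization at $K$, without pruning by inclusion. The symbolic state of a word is determined by the last edge of its path in this graph. Hence $N$ exceeds the number of edges of the zone graph by at most one.

**Definition 2.3** The *timing graph* of $a_1\dots a_n$ has the positions $0,\dots,n$ as vertices, and an edge $\{r_{i-1}(x),i\}$ for each $i\ge 1$ and $x\in test(a_i)$. Its *terminals* are the positions $r_n(x)$. A colouring of the positions in black and white is *anchored* if every position is joined to a terminal by a monochromatic path. Let $\beta(m)$ be the largest number of anchored colourings of a word of length at most $m$. □

By Definition 2.1, consecutive positions are adjacent, and there are at most $k$ terminals, one of which is $n$. The function $\beta$ depends only on the signature. A *component* of a colouring is a connected component of the graph formed by all positions and the monochromatic edges.

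## 3 Overview of the Results

The *Learner* knows the signature and $K$. A *membership query* asks whether $\mathcal A$ accepts a timed word. An *equivalence query* submits a hypothesis, and the *Teacher* either confirms it or returns any word with rational delays that it misclassifies.

**Theorem 3.1** *Fix a signature.*

*(a) A deterministic Learner infers every automaton $\mathcal A$ over the signature. It always terminates. Its number of queries is polynomial in $|\mathcal A|$, $\log K$, $m$, $N(m)$ and $\beta(m)$, where $m$ is the length of the longest counterexample. Its running time is polynomial in these parameters and the bit size of the largest counterexample. Its hypotheses are deterministic automata with the same clocks and resets, whose guards may test any clock.*

*(b) Suppose that $\beta$ is not polynomially bounded and that there are pseudorandom functions in $\mathrm{NC}^1$. Then no Learner infers every $\mathcal A$ in time polynomial in $|\mathcal A|$, $\log K$, $N$ and the bit size of the largest counterexample. This holds even for randomized Learners with success probability $2/3$ and any hypotheses that can be evaluated in polynomial time.*

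*(c) It is decidable whether $\beta$ is polynomially bounded.*

The Learner in (a) keeps a set of *patterns*, each a set of retimings of a word called a *seed*. We divide words into polynomially many *classes*, such that one seed gives access to all valuations in its class. Counterexamples are used to learn transitions between patterns. When too many counterexamples accumulate, the Learner extracts a short list of seeds, at least one of which belongs to a new class.

## 4 Retiming Words

### 4.1 Anchored Colourings

**Lemma 4.1** *Every colouring can be changed into an anchored one so that terminals keep their colours, monochromatic edges stay monochromatic, and the ends of each edge that remains bichromatic keep their colours. The same holds if any nonempty set of positions is used as the terminals.*

*Proof.* While some component has no terminal, flip its colour. The edges leaving it become monochromatic, and there is at least one because the graph is connected. No other bichromatic edge is touched, and no new one appears. □

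**Lemma 4.2** *The anchored colourings of a word of length $n$ can be listed in time polynomial in $n$ and $\beta(n)$. They correspond bijectively to the runs on that word of a nondeterministic finite automaton $\mathcal B$, computable from the signature.*

*Proof.* An anchored colouring restricts to an anchored colouring of the prefix of length $n-1$. Indeed, every neighbour of $n$, and every terminal other than $n$, is a terminal of that prefix. We can therefore list colourings by extending them one position at a time.

A state of $\mathcal B$ records the colour of each $r_n(x)$, and the partition of the clocks according to the component of $r_n(x)$. There are two initial states, one for each colour of position $0$. On reading $a$, the automaton chooses the colour of the new position, which joins all parts of that colour that meet $test(a)$. The choice is allowed if every other part contains a clock outside $res(a)$. The next state is determined by this choice, and it determines the choice because $res(a)\neq\emptyset$. □

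We use the following theorem of Weber and Seidl [WS91]. The number of accepting runs of a trim finite automaton is polynomially bounded in the word length if and only if no state has two distinct loops on the same word, and this condition is decidable. Applied to the reachable part of $\mathcal B$, with all states accepting, it proves Theorem 3.1(c).

Call an ordered pair of positions *constrained* if the two are adjacent or are both terminals. The next lemma is a form of the sign-compatible decomposition used in circuit augmentation [DHL15]; see [BFH14] for the role of cuts in difference systems.

**Lemma 4.3** *Let $t,t^*\in\mathbb R^{n+1}$ satisfy a difference system on constrained pairs. Let $p,q$ be terminals with $\Delta=(t^*_p-t^*_q)-(t_p-t_q)>0$. Then some anchored colouring has a black set $S$ with $p\in S$ and $q\notin S$, such that $t+\tau 1_S$ satisfies the system for all $0\le\tau\le\Delta/n$.*

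*Proof.* The vector $\delta=t^*-t$ takes at most $n+1$ values, so between $\delta_q$ and $\delta_p$ these values leave a gap of length at least $\Delta/n$. Colour the positions above the gap black and the others white, and apply Lemma 4.1. If a constrained pair $(i,j)$ now has $i$ black and $j$ white, then it had these colours before, so $\delta_i-\delta_j\ge\Delta/n$. Thus each constrained difference of $t+\tau1_S$ lies between its values for $t$ and for $t^*$. □

### 4.2 Patterns

**Definition 4.4** A *pattern* $P$ consists of an untimed word, whose length is denoted $|P|$, a difference system on its constrained pairs, and a label $+$ or $-$. The *words of $P$* are the timed words with these symbols that satisfy the system. The set of their valuations is $dom(P)$.

Let $u$ be a timed word with timing $t$. A *shift* of $u$ is a vector $t+\tau1_S$, where $S$ is the black set of an anchored colouring and $\tau\in\{1,2,4,\dots\}$ is at most $2K$. Every set of at most $(k+1)^2$ shifts defines a pattern on the symbols of $u$. Its bound for $(i,j)$ is the maximum of $\langle t'_i-t'_j\rangle$, where $t'$ ranges over $t$ and these shifts. Its label says whether $u$ is accepted. Let $F(u)$ be the set of these patterns. □

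By Lemma 4.2, $F(u)$ has size polynomial in $\beta(|u|)$ and $\log K$. Computing it takes one membership query.

The next definition refers to $\mathcal A$ and is used only in the analysis.

**Definition 4.5** Let $u$ have length $n\geq1$ and symbolic state $(l,Z)$. Let $B$ be the set of clocks, including $\mathbf 0$, that are finite in $val(u)$. For $x,y\in B$, let $\mu_{xy}$ be the largest $(x,y)$ entry among the profiles in $Z$ whose set of finite clocks is $B$. The *slack* of $u$ at $(x,y)$ is $\mu_{xy}-\rho(val(u))_{xy}$. The *scale* of a slack $\sigma>0$ is $\lfloor\log_{1+1/(4n)}\sigma\rfloor$, and the scale of $0$ is $-1$. The *class* of $u$ consists of $n$, $(l,Z)$, $B$, and the scales of all its slacks. □

Slacks are integers between $0$ and $4K$. Hence the number of classes of words of length at most $m$ is
$$O\big(m\,N(m)\,(m\log K)^{(k+1)^2}\big).\tag{1}$$

**Theorem 4.6** *For every nonempty $u$ there is a $P\in F(u)$ such that all words of $P$ follow the path of $u$, and $val(u')\in dom(P)$ for every $u'$ in the class of $u$.*

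*Proof.* Let $\Pi$ be the set of timings that follow the path of $u$ and end with exactly the clocks in $B$ finite. It is defined by a difference system on constrained pairs.

Consider $x,y\in B$ for which the slack $\sigma$ of $u$ exceeds $4n$. Choose $t^*\in\Pi$ attaining $\mu_{xy}$, and apply Lemma 4.3 with $p=r_n(y)$ and $q=r_n(x)$. Here
$$2K\ge\Delta>(\sigma-2)/2\ge\sigma/4>n .$$
Let $\tau$ be the largest power of two not exceeding $\Delta/n$. We obtain a shift in $\Pi$ that raises the $(x,y)$ entry of the profile by $2\tau>\sigma/(4n)$.

Let $P$ be the pattern defined by one such shift for each such pair. These shifts and the timing of $u$ lie in $\Pi$, so the bounds of $P$ imply those of $\Pi$. Thus all words of $P$ have their timings in $\Pi$.

Let $u'$ be in the class of $u$. Fix $x,y\in B$, and let $\sigma,\sigma'$ be the slacks of $u,u'$. We claim that some word of $P$ has an $(x,y)$ entry at least as large as that of $u'$. If $\sigma'\ge\sigma$, take $u$. Otherwise, equality of the scales gives
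$$1\le\sigma-\sigma'<\sigma/(4n).$$
So $\sigma>4n$, and the shift chosen for $(x,y)$ proves the claim.

Restricted to $B$, the set $dom(P)$ is a projection of a difference system. It is therefore defined by upper bounds on the $(x,y)$ entries, and by the claim $val(u')$ satisfies each of them. Clocks outside $B$ have the value $\infty$ both in $val(u')$ and throughout $dom(P)$. □

## 5 Choosing Words from Patterns

A pattern may contain words that follow different paths, and the Learner may be unable to detect this. We therefore choose words from patterns so that their paths depend on the valuation in a simple way.

A function of an integer vector has *threshold set* $\Theta\subseteq\mathbb Z$ if its value is determined by whether each entry is below, equal to, or above each element of $\Theta$.

**Lemma 5.1** *Let $P$ be a pattern of length $n$ with at least one word. As a function of $\rho(v)$, the condition $v\in dom(P)$ has a threshold set of constant size, and this description is computable in polynomial time. For each $v\in dom(P)$ there is a word $P[v]$ of $P$ with valuation $v$, computable in polynomial time for rational $v$, such that the path of $P[v]$ in $\mathcal A$ is a function of $\rho(v)$ with $O((n+1)|\mathcal A|)$ thresholds.*

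*Proof.* The threshold $2K+1$ determines the set $B$ of finite clocks. There are at most $2^k$ such sets, so we may fix $B$.

Use the variables $s_i=t_n-t_i$. Represent $s_i\ge s_j+c$ by an arc $j\to i$ of weight $c$, and $s_i>s_j+c$ by an arc of weight $c+\varepsilon$, where $\varepsilon$ is a positive infinitesimal. Include arcs for the system of $P$ and for $s_{i-1}\ge s_i$. For $x\notin B$, add an arc $n\to r_n(x)$ of weight $K+\varepsilon$. For $x\in B$, add an arc $n\to r_n(x)$ of weight $v(x)$ and a reverse arc of weight $-v(x)$.

Then $v\in dom(P)$ if and only if no simple cycle has positive weight. All arcs that depend on $v$ meet $n$, and a simple cycle leaves and enters $n$ at most once. So the condition amounts to at most one bound on each $\langle v(x)-v(y)\rangle$. These bounds are found by longest-path computations in the graph without $n$.

If $v\in dom(P)$, the longest paths from $n$ give a solution of the form
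$$s_i=\max_{x\in B}\,\big(v(x)+c_{x,i}\big).$$
Here $c_{x,i}$ is independent of $v$, and is either $-\infty$ or an integer plus $j\varepsilon$ with $0\le j\le n$. Define $P[v]$ by giving $\varepsilon$ a real value small enough to preserve all comparisons of differences with integers. If $v$ has common denominator $q$, then $1/(q(n+1))$ suffices.

For each $i$, a constant number of thresholds determines a term attaining the maximum. Given these terms, comparing $s_i-s_j$ with a constant of $\mathcal A$ means comparing an entry of $\rho(v)$ with an integer. There are $O(n)$ adjacent pairs $i,j$, a constant number of choices of terms for each pair, and $O(|\mathcal A|)$ constants. These comparisons determine the path. □

A *step* is a tuple $(P,a,v,d)$ with $a\in\Sigma$, $v\in dom(P)$ and $d\ge0$. Its *word* is $P[v](d,a)$, and its *result* is the valuation of that word. Its *profile* is the vector $(\rho(v),\rho(v+d))$, which has $2(k+1)^2$ entries in $[-2K,2K+1]$. Each entry of the profile of the result is an entry of $\rho(v+d)$, obtained by replacing reset clocks by $\mathbf 0$.

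Let $H=\lceil\log_2(4K+2)\rceil$. A *box* is a product of $2(k+1)^2$ integer intervals of the form $[i2^h,(i+1)2^h)$ with $i\in\mathbb Z$ and $0\le h\le H$. A step is *in* a box if its profile is. Every step is in exactly $\Lambda=(H+1)^{2(k+1)^2}$ boxes.

**Lemma 5.2** *There is a bound $Q$, polynomial in $m$, $|\mathcal A|$ and $\log K$, with the following property. For each $P$ with $|P|<m$ and each $a$, the steps $(P,a,v,d)$ are covered by at most $Q$ boxes, within each of which their words have the same class.*

*Proof.* By Lemma 5.1, and since the last edge is determined by comparing $v+d$ with the constants of $\mathcal A$, the path of the word has $O(m|\mathcal A|)$ thresholds. The dimension is fixed, so only polynomially many paths occur. For each path and each $B$, the numbers $\mu_{xy}$ are fixed, and $O(m\log K)$ further thresholds determine the scales. Hence the class has polynomially many thresholds. They cut each coordinate into polynomially many intervals, and each of these is a union of at most $2(H+1)$ intervals of the permitted form. Take all products. □

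## 6 Constructing Automata from Rules

The Learner keeps a set $\mathcal P$ of patterns. It contains the pattern $P_0$ whose only word is $\lambda$, labelled according to whether $\lambda$ is accepted. The Learner also keeps counters $count(P,a,D)$ for boxes $D$, of which only the positive ones are stored, and a set of *rules* $(P,a,D,P')$.

A rule $(P,a,D,P')$ *applies* to a step $(P,a,v,d)$ if the step is in $D$ and its result is in $dom(P')$.

**Definition 6.1** The hypothesis $\mathcal H$ starts at $P_0$. When it is at $P$ with valuation $v$ and reads $(d,a)$, it selects a rule $(P,a,D,P')$ that applies and has the largest $count(P,a,D)$, and moves to $P'$. Ties are broken by a fixed order. If no rule applies, $\mathcal H$ is *stuck* and rejects. Otherwise its verdict is the label of the last pattern. □

**Lemma 6.2** *The hypothesis can be turned, in polynomial time, into a deterministic automaton with the given resets and with integer constants at most $K$.*

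*Proof.* We store clock differences in the locations, as in [BDGP98]. Let $\Theta$ contain $2K+1$, the thresholds of all $dom(P)$, and the endpoints of the boxes of all rules. Apart from a rejecting sink, a location consists of a pattern and the outcomes of comparing the entries of $\rho(v)$ with $\Theta$. There are polynomially many locations.

At an event, the guard determines for each clock whether its value $z$ exceeds $K$ and, if not, how $\pm\langle z\rangle$ compares with $\Theta$. Polynomially many guards suffice. An entry of $\rho(v+d)$ for two clocks of $C$ equals the stored entry of $\rho(v)$, unless one of them exceeds $K$. So the location and the guard determine how the profiles of the step and of its result compare with $\Theta$. This determines the selected rule and the next location. □

Counterexamples are analysed by the method of Rivest and Schapire [RS93].

**Lemma 6.3** *From a counterexample of length $n$, at most $n+1$ membership queries yield a step of the run of $\mathcal H$, called a* fault*, with one of the following properties.*

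- *The hypothesis is stuck at the step.*
- *The hypothesis moves to $P'$ with result $v'$, and either $P'[v']$ and the word of the step reach different locations of $\mathcal A$, or the label of $P'$ misclassifies $P'[v']$.*

*Proof.* Suppose the run is not stuck, and let it visit $P_0,\dots,P_n$ with valuations $v_0,\dots,v_n$. Note that $n\geq1$. Let $h_i$ be the membership answer for $P_i[v_i]$ followed by the last $n-i$ events of the counterexample. Then $h_0$ differs from the label of $P_n$. If $h_n$ also does, take the last step. Otherwise take a step $i$ with $h_{i-1}\neq h_i$. Its word and $P_i[v_i]$ have the same valuation and are separated by a suffix, so they reach different locations. □

The Learner *records* a fault $(P,a,v,d)$ in two stages.

1. It deletes the selected rule, if there is one. It also deletes every rule $(P,a,D,P')$ whose box contains the step but which does not apply to it.
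2. It increments $count(P,a,D)$ for each box $D$ containing the step. When a counter becomes $1$, it creates the rules $(P,a,D,P')$ for all $P'\in\mathcal P$ with $|P'|\le|P|+1$.

The next lemma is a multiplicative-weights argument in the style of [Lit88, MW98]. It assumes nothing about the patterns.

**Lemma 6.4** *Keep $\mathcal P$ fixed, put $R=\Lambda|\mathcal P|$, and start with no rules and zero counters. After $M$ faults at $(P,a)$, every remaining rule $(P,a,D,P')$ has $count(P,a,D)\le R\log_2(2RM)$.*

*Proof.* Give each such rule the weight $(1+1/R)^{count(P,a,D)}$. After stage 1, at most $R$ of these rules have a box containing the step, and all of them apply. If $\mathcal H$ was stuck, there are none. Otherwise none is heavier than the selected rule, so together they gain at most the weight lost by deleting it. New rules contribute at most $2R$. The total weight is therefore at most $2RM$, and the claim follows from $(1+1/R)^R\ge2$. □

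## 7 The Overall Algorithm

**Algorithm 1** Inference of a timed automaton

```
 1  𝒫 ← {P0}
 2  for phase j = 1, 2, 3, ...
 3     R ← Λ|𝒫|;  M ← (4jR)²;  clear all counters and rules
 4     repeat
 5        ask an equivalence query for ℋ; if it succeeds, return ℋ
 6        find a fault in the counterexample and record it
 7     until some pair (P,a) has had M faults in this phase
 8     for each box D with count(P,a,D) ≥ M/j
 9        let u be the word of one of these M faults that is in D
10        reduce every delay of u that exceeds K+1 to K+1
11        add F(u) to 𝒫
```

The words $u$ are the seeds. Line 10 changes neither the path nor the valuation of a seed, and serves only to keep numbers small.

### 7.1 Termination and Complexity

**Theorem 7.1** *Algorithm 1 satisfies the bounds of Theorem 3.1(a) at every moment, with $m$ the length of the longest counterexample so far.*

*Proof.* After $i$ events, $\mathcal H$ is at a pattern of length at most $i$. Hence faults occur at patterns of length less than $m$, and seeds have length at most $m$.

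Call a box *heavy* if it is selected in line 8. The counters of $(P,a)$ sum to $\Lambda M$, so there are at most $j\Lambda$ heavy boxes. Moreover
$$R\log_2(2RM)=R\,(5+2\log_2 j+3\log_2R)<16jR^2=M/j .$$
By Lemma 6.4, *all rules of $(P,a)$ with a heavy box have been deleted.*

Let $j\ge Q$. Then one of the boxes $D$ given by Lemma 5.2 is heavy. We claim that the class of its seed differs from the classes of all seeds of earlier phases.

Suppose that an earlier seed $u_0$ has this class, and let $P'\in F(u_0)$ be given by Theorem 4.6. Since $|P'|=|P|+1$, the rule $(P,a,D,P')$ was created in phase $j$. Take any step of $(P,a)$ in $D$, with result $v'$. Its word is in the class of $u_0$, so $v'\in dom(P')$ and the rule applies. That word and $P'[v']$ both reach the location of $u_0$, and the label of $P'$ is the correct one for this location. By Lemma 6.3, the step is not a fault when this rule is selected. So the rule is never deleted, a contradiction.

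The number $J$ of phases is thus at most $Q+1$ plus the number of classes in (1). There are at most $J^2\Lambda$ seeds, so $|\mathcal P|$ is polynomially bounded. A phase has at most $|\mathcal P||\Sigma|M$ equivalence queries, each followed by at most $m+1$ membership queries. All bounds in patterns are integers of magnitude $O(mK)$. The time bound now follows from Lemmas 4.2, 5.1 and 6.2. □

**Theorem 7.2** *Algorithm 1 terminates, even if the Teacher may use ever longer counterexamples.*

*Proof.* Let the *type* of a word be its location together with the profile of its valuation. There are finitely many types. Once $j$ exceeds the number of profiles of steps, some box $D$ consisting of a single point is heavy. By Lemma 5.1, the words of all steps of $(P,a)$ in $D$ have the same type.

Suppose that an earlier seed $u_0$ of length at most $|P|+1$ has this type. Let $P'\in F(u_0)$ be defined by the empty set of shifts. Its words follow the path of $u_0$. Its domain is given by a difference system on the finite clocks, so it contains every valuation with the same profile as $val(u_0)$. As before, $(P,a,D,P')$ is never deleted, a contradiction.

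So every late phase finds a seed of a new type, or one shorter than all earlier seeds of its type. This can happen only finitely often. □

This proves Theorem 3.1(a).

**Remark 7.3** If $K$ is unknown, interleave runs with the guesses $2,4,8,\dots$, advancing the first $i$ runs by one computation step in round $i$. The run numbered $\lceil\log_2K\rceil$ has a valid guess. The bounds then hold with $N(m)$ replaced by the number of pairs of a location and an unnormalized postcondition of a path of length at most $m$.

## 8 Signatures with Many Colourings

We now prove Theorem 3.1(b). The target will accept a pseudorandom set of well-formed words. Any other accepted word will require shifting the events of a secret colouring.

### 8.1 A Periodic Family of Colourings

**Lemma 8.1** *Suppose that $\beta$ is not polynomially bounded. Then there are words $u,z,z'$, a colouring $g$ of the positions $0,\dots,|u|$, colourings $f_0\ne f_1$ of the letters of $z$, and a colouring $h$ of the letters of $z'$, such that:*

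1. *Position $0$ is white, and $h$ uses black.*
2. *Every clock reset in $uz$ is reset in $z'$.*
3. *Let $s\in\{0,1\}^n$ and $j\geq1$, and colour $uz^nz'^j$ by $g f_{s_1}\cdots f_{s_n}h^j$. Then every component meets the set $V$ that consists of the last copy of $z'$, together with position $0$ if $z'$ tests a clock that it does not reset.*

*Proof.* By [WS91], a state of $\mathcal B$, reached on some word $u_0$, has two distinct loops on a word $z$. Let $Y$ be the set of clocks that $z$ tests but does not reset.

*Case 1: two clocks of $Y$ have different colours in this state.* They were last reset at different positions. So we can name them $x,y$ such that some symbol $a$ resets $x$ but not $y$. Take $u=a$ and $z'=za$, with all their letters black, and colour position $0$ white. Let $f_0$ be all white and $f_1$ all black. White copies of $z$ are joined through $y$ to position $0\in V$. Black copies of $z$, and the first copy of $z'$, are joined through $x$ to position $1$. The copies of $z'$ form a black path. All three properties follow.

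*Case 2: all clocks of $Y$ have the same colour, say white.* Let $f_0,f_1$ be given by the two loops, and put $z'=zz$ and $h=f_0f_1$. We construct $u$ as a power of $z$. In powers of $z$, count as terminals only the last reset positions of clocks that $z$ resets or tests. These lie in the last copy of $z$, except for position $0$ when $Y\ne\emptyset$.

For a bit string $s$, let $g_s$ colour $z^{1+|s|}$ by $f_0f_{s_1}f_{s_2}\cdots$, with position $0$ white. Compare it with the anchored colouring of $u_0z^{1+|s|}$ that follows the same loops. Edges that end after the first copy of $z$ are the same in both graphs, except that those arising from $Y$ start at a white terminal in each. A component of $g_s$ that has no terminal and lies after the first copy would therefore also be a component without a terminal in the anchored colouring. Hence $g_s$ has at most $|z|+1$ components without a terminal.

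Such components persist when $s$ is extended. Choose $s^*$ to maximize their number, so that no extension creates another. Put $u=z^{1+|s^*|}$, and obtain $g$ from $g_{s^*}$ by Lemma 4.1. Under $g$, each position is joined monochromatically to a terminal of $u$. In any extension of $g_{s^*}$ by the two loops, these terminals and all new positions are joined monochromatically to a terminal of the extension. Those paths stay monochromatic when $g$ replaces $g_{s^*}$. This gives property 3.

Property 2 is immediate, and $h$ uses both colours. If $Y\neq\emptyset$, position $0$ is a terminal and has stayed white. If $Y=\emptyset$, exchange the two colours if necessary. □

### 8.2 The Target Automata

Our assumption is that there are keyed functions $\phi_\kappa:\{0,1\}^n\to\{0,1\}$, with circuits of bounded fan-in and depth $O(\log n)$, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function. This follows from the decisional Diffie–Hellman assumption [NR04]. The construction combines repetition of the input [PW90], the encoding of subset sums in clocks [LMS04], and the idea of making membership queries useless [AK95].

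By Barrington's theorem [Bar89], each $\phi_\kappa$ has a branching program of width $5$ and polynomial length $p\ge2$, with $p$ independent of $\kappa$. Put $L=pn$. By executing one instruction per copy of the input, a finite automaton $\mathcal D_\kappa$ with $O(L)$ states accepts $\xi^p\in\{0,1\}^L$ if and only if $\phi_\kappa(\xi)=1$.

Read $b\in\{0,1\}^L$ as $p$ binary numbers $B_1,\dots,B_p$ of $n$ bits each. Define nonzero integers $\omega_j$ by the identity
$$\sum_{j=1}^L b_j\omega_j=\sum_{i=1}^{p-1}2^{ni}(B_i-B_{i+1}).$$
Since $|B_i-B_{i+1}|<2^n$, this sum vanishes if and only if $b$ has the form $\xi^p$. Put $b_{L+1}=\omega_{L+1}=0$, and
$$\Omega_j=\sum_{i\le j}b_i\omega_i,\qquad U=\sum_j|\omega_j|,\qquad W_{L+1}=0,\qquad W_{j-1}=|z'|(W_j+U)+U .$$

For a secret $s\in\{0,1\}^n$, colour $uz^nz'^{L+2}$ as in Lemma 8.1. Block $0$ consists of the positions of $uz^nz'$, including $0$. The other copies of $z'$ are blocks $1,\dots,L+1$. By property 2, an edge ending in block $j\geq1$ starts in block $j$, in block $j-1$, or at $0$.

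Write a timing as $t_i=iW_0+e_i$, with $e_0=0$. On an edge $\{i',i\}$ with $i'<i$ and $i$ in block $j$, require:

- $|e_i-e_{i'}|\le W_j$, if its ends have different colours;
- $e_i-e_{i'}=b_j\omega_j$, if both ends are black and lie in different blocks;
- $e_i=e_{i'}$, otherwise.

Each requirement is a guard permitted by the signature. By properties 1 and 3, each block $j\geq1$ has an edge of the second kind, and the first such edge reveals $b_j$.

The automaton $\mathcal A_{\kappa,s}$ stores the position, the current bit $b_j$, and the state of $\mathcal D_\kappa$. It checks the symbols and the requirements, and enters a rejecting sink with trivial guards on any violation. At the end of the word it accepts if $\mathcal D_\kappa$ accepts $b$. Both $|\mathcal A_{\kappa,s}|$ and $\log K$ are polynomial in $n$, and $K$ can be chosen independently of $\kappa$ and $s$.

**Lemma 8.2** *The automaton $\mathcal A_{\kappa,s}$ has polynomially many symbolic states. For each $b\in\{0,1\}^L$, exactly one word $w_{s,b}$ meets all the requirements. It has $e_i=0$ at white positions, and $e_i=\Omega_j-\Omega_L$ at black positions of block $j$.*

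*Proof.* Consider a path that avoids the sink, up to the end of block $j\ge1$. Define $e'$ from $e$ by subtracting $\Omega_{j'}$ at the black positions of each block $j'$. The equalities say precisely that $e'$ is constant on components.

Every component meets $V$, which has at most $|z'|+1$ positions and is connected by edges ending in block $j$. Along each of these edges, $e'$ changes by at most $W_j+U$. So all values of $e'$ are within $|z'|(W_j+U)$ of each other. It follows that the inequalities of earlier blocks, and the nonnegativity of delays, are implied by the equalities together with the inequalities of block $j$.

The possible values of $e$ on blocks $j-1$ and $j$ and at position $0$ are therefore described by the inequalities of block $j$, and by differences $0$ or $\pm b_j\omega_j$ within components. This description does not involve $b_1,\dots,b_{j-1}$, and all terminals are among these positions. So at most two zones occur at the end of a block, and at most four at each position inside the next. In block $0$ only one path avoids the sink.

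After the sink is entered, the effect of a further word on the zone depends only on which clocks it resets and on the order of their last resets. The sink thus multiplies the count by a constant.

Finally, $W_{L+1}=0$ makes $e$ constant on the last set $V$. The constant is $0$, because a white path joins $V$ to position $0$. The equalities then force the stated values. These satisfy the inequalities, since $|\Omega_j-\Omega_L|\le U\le W_L$ and $e$ vanishes on the last two blocks. □

If $b=\xi^p$, then $\Omega_L=0$ and $w_{s,b}$ does not depend on $s$. We denote this word by $w_\xi$. For any other $b$, the positions of block $0$ with $e_i\neq0$ are exactly the black ones. Consequently, *a word that is not of the form $w_\xi$ is accepted by $\mathcal A_{\kappa,s}$ for at most one $s$.*

### 8.3 The Reduction

*Proof of Theorem 3.1(b).* Suppose such a Learner exists. By Lemma 8.2, on these targets and with counterexamples of the form $w_\xi$, it succeeds within polynomial time $T=T(n)$. We may assume that it submits its final hypothesis as an equivalence query. Given an oracle $\phi:\{0,1\}^n\to\{0,1\}$, simulate it for $T$ steps as follows.

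- Answer a membership query $w_\xi$ with $\phi(\xi)$, and all other membership queries negatively.
- On an equivalence query, choose $n$ inputs $\xi$ not yet given to the oracle. If the hypothesis disagrees with $\phi(\xi)$ on one of the words $w_\xi$, return that word. Otherwise stop and output $1$.

Output $0$ if the simulation ends in any other way.

If $\phi$ is a random function, the output is $1$ with probability at most $T2^{-n}$. If $\phi=\phi_\kappa$, compare the simulation with a run against $\mathcal A_{\kappa,s}$ for a uniformly random $s$. The simulation does not depend on $s$, its counterexamples are valid for every $s$, and each membership answer is wrong for at most one $s$. A correct hypothesis causes the output $1$. So the output is $1$ with probability at least $2/3-T2^{-n}$, which contradicts pseudorandomness. □

## 9 Examples

Call a signature *nested* if its clocks are $x_1,\dots,x_k$ and each symbol has a level $\ell\in\{1,\dots,k\}$, such that it resets $x_1,\dots,x_\ell$ and may test $x_1,\dots,x_{\min(\ell+1,k)}$. For instance, events may close bytes, frames and sessions. Each event is then timed against the start of the units that it closes and of the next enclosing unit.

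**Proposition 9.1** *We have $\beta(m)=O(m^{2k})$ for nested signatures, and for signatures in which every symbol resets all clocks but at most one.*

*Proof.* It suffices to place the positions on a circle so that no two edges cross. The components of an anchored colouring then form a noncrossing partition with at most $k$ parts. After the circle is cut open, such a partition is determined by the first and last element of each part.

For a nested signature, use the natural order, and give position $0$ level $k$. Positions strictly inside an edge $\{p,i\}$, $p<i$, have level less than $\ell(p)$ and at most $\ell(i)$. Edges $\{p,i\}$ and $\{p',i'\}$ with $p<p'<i<i'$ would give $\ell(p')\le\ell(i)<\ell(p')$.

For the second kind of signature there are at most two terminals, which we keep consecutive on the circle. Insert each new position between them, or beside the only one. Its edges go to its neighbours on the circle and so cross nothing. The new terminals are this position and at most one of these neighbours. □

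**Corollary 9.2** *DERAs with two clocks, and automata over any fixed nested signature, can be inferred in time polynomial in $|\mathcal A|$, $\log K$, $N(m)$ and the bit size of the largest counterexample. If there are pseudorandom functions in $\mathrm{NC}^1$, this is impossible for DERAs with three or more clocks.*

*Proof.* The first part follows from Proposition 9.1. For the second, let $a,b,c$ be distinct symbols. In the word $ac^n$, positions $0$ and $1$ are terminals and are adjacent to all others. If they get different colours, all $2^n$ ways to colour the rest are anchored. □

**Example 9.3** Let $\Sigma=\{a,b\}$, $U=2^n$ and $K=2nU$. An automaton first reads an $a$ with $x_b\le K$. It then reads $n$ more, the $i$th with $2iU\le x_b\le K$ and with either $x_a=U$ or $x_a=U+2^{i-1}$. These $n$ choices drive an unknown finite automaton, which decides acceptance. Everything else leads to a sink.

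There are $2^n$ complete paths and exponentially many reachable regions. Yet after the $i$th choice the zone is always $x_a=0\wedge 2iU\le x_b\le K$, so Algorithm 1 takes polynomial time. The useful shift moves all events together, away from position $0$. A single superfluous guard $x_b\le(n-1)U$ on the first edge would create $2^{n-1}$ zones, which is why the algorithm never explores the zone graph of its own guesses. □

The next corollary gives a class of the kind requested in [GJ].

**Corollary 9.4** *Fix $r$. Consider two-clock DERAs in which at most $r$ distinct constants occur in constraints on the clock that the edge resets. Constraints on the other clock are unrestricted. These automata can be inferred in time polynomial in $|\mathcal A|$, $\log K$ and the bit size of the largest counterexample. A smallest equivalent DERA can be found with no further queries.*

*Proof.* After any path, one clock is $0$ and the other ranges over an interval $Y$. Suppose the next guard confines the clock being reset to $I\subseteq\mathbb R^{\ge0}$, and the other to $J\subseteq\mathbb R^{\ge0}$. The next interval is $(I+Y)\cap J$ if the symbol is repeated, and $(I-Y)\cap J$ otherwise. Thus, after at most $m$ events, each finite endpoint has the form $\pm c+c'$. Here $c$ is $0$ or a constant of $\mathcal A$, and $c'$ is an integer combination of the $r$ constants with coefficients in $[-m,m]$. Hence $N(m)=O(|\mathcal A|^3(2m+1)^{2r})$.

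Equivalence of DERAs is decidable [AFH99], so a smallest one can then be found by exhaustive search. We claim no time bound for this last step. □

## 10 Conclusion

When symbols determine the resets, inference in time polynomial in the zone graph is possible if timing graphs have polynomially many anchored colourings. Under a standard cryptographic assumption, it is possible only then. In particular, two event-recording clocks can be handled without the region graph, and three cannot.

Our polynomials have high degree, which grows with the number of clocks, and the hypotheses are not minimal. A practical algorithm would have to try shifts on demand. It also remains open whether $N$ can be replaced by the size of the zone graph under coarser abstractions, such as those that use separate lower and upper clock bounds.

## References

[ACZ+20] J. An, M. Chen, B. Zhan, N. Zhan, and M. Zhang. Learning one-clock timed automata. In *Proc. TACAS*, 2020.

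[AD94] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science*, 126:183–235, 1994.

[AFH99] R. Alur, L. Fix, and T. Henzinger. Event-clock automata: A determinizable class of timed automata. *Theoretical Computer Science*, 211:253–273, 1999.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Computer and System Sciences*, 50:336–355, 1995.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Bar89] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Computer and System Sciences*, 38:150–164, 1989.

[BDGP98] B. Bérard, V. Diekert, P. Gastin, and A. Petit. Characterization of the expressive power of silent transitions in timed automata. *Fundamenta Informaticae*, 36:145–182, 1998.

[BFH14] S. Borgwardt, E. Finhold, and R. Hemmecke. Quadratic diameter bounds for dual network flow polyhedra. arXiv:1408.4184, 2014.

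[DGS26] K. Doveri, P. Ganty, and B. Srivathsan. A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104, 2026.

[DHL15] J. De Loera, R. Hemmecke, and J. Lee. On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond. *SIAM J. Optimization*, 25, 2015.

[Dil89] D. Dill. Timing assumptions and verification of finite-state concurrent systems. In *Automatic Verification Methods for Finite State Systems*, pages 197–212, 1989.

[DT98] C. Daws and S. Tripakis. Model checking of real-time reachability properties using abstractions. In *Proc. TACAS*, pages 313–329, 1998.

[GJ] O. Grinchtein and B. Jonsson. Inference of event-recording automata using timed decision trees. Uppsala University. Conference version, with P. Pettersson, in *Proc. CONCUR*, pages 435–449, 2006.

[GJL04] O. Grinchtein, B. Jonsson, and M. Leucker. Learning of event-recording automata. In *Proc. FORMATS and FTRTFT*, LNCS 3253, 2004.

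[GJL05] O. Grinchtein, B. Jonsson, and M. Leucker. Inference of timed transition systems. *ENTCS*, 138(3):87–99, 2005.

[GJL10] O. Grinchtein, B. Jonsson, and M. Leucker. Learning of event-recording automata. *Theoretical Computer Science*, 411:4029–4054, 2010.

[LAD+11] S.-W. Lin, É. André, J. S. Dong, J. Sun, and Y. Liu. An efficient algorithm for learning event-recording automata. In *Proc. ATVA*, 2011.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LMS04] F. Laroussinie, N. Markey, and Ph. Schnoebelen. Model checking timed automata with one or two clocks. In *Proc. CONCUR*, pages 387–401, 2004.

[MMR24] A. Majumdar, S. Mukherjee, and J.-F. Raskin. Greybox learning of languages recognizable by event-recording automata. In *Proc. ATVA*, 2024. arXiv:2408.12551.

[MW98] W. Maass and M. Warmuth. Efficient learning with virtual threshold gates. *Information and Computation*, 141:66–83, 1998.

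[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51:231–262, 2004.

[PW90] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *J. Computer and System Sciences*, 41:430–467, 1990.

[RS93] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[TZA24] Y. Teng, M. Zhang, and J. An. Learning deterministic multi-clock timed automata. In *Proc. HSCC*, 2024.

[VdWW11] S. Verwer, M. de Weerdt, and C. Witteveen. The efficiency of identifying timed automata and the power of clocks. *Information and Computation*, 209:606–625, 2011.

[Wag23] M. Waga. Active learning of deterministic timed automata with Myhill-Nerode style characterization. In *Proc. CAV*, pages 3–26, 2023.

[WS91] A. Weber and H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science*, 88:325–349, 1991.
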